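# Master Algorithms for Active Experts Problems with Arbitrarily Slow Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the method of increasing control periods can be pushed. Call an environment *recoverable* if every expert, when given control at time $t$, regains its undisturbed performance at a cost $o(t)$. We construct one bandit master for countably many experts which, in every recoverable environment, almost surely has sublinear policy regret along a set of times of *logarithmic density one*. Lower bounds show that this is the limit: (a) for general time weights in place of $1/t$, the guarantee is attainable in expectation if and only if their partial sums are slowly varying, (b) the bound $o(\ln T)$ on the logarithmic measure of the exceptional times cannot be improved, (c) the guarantee excludes every polynomial rate of convergence, and (d) one expert which does not recover can destroy it. For the universal expert class, a guarantee on logarithmic average survives.

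## 1. Introduction

A master algorithm repeatedly selects one of several experts and tries to do about as well as each of them. This is possible against an adversary even if only the loss of the selected expert is observed (Auer et al., 2002). In an *active* experts problem, the environment reacts to the selections. The natural benchmark is then the loss an expert would have suffered had it been in control from the start. The excess over this benchmark is called *policy regret*. It cannot be kept small in all environments, because one early move may do permanent damage (Arora et al., 2012).

If the damage can be repaired, it helps to follow each selected expert for a long period. De Farias and Megiddo (2003) do so against flexible opponents, where each expert's average loss settles at a polynomial rate. Poland and Hutter (2005) treat countably many experts and adversarial losses, and obtain the convergence rate $t^{-1/10}$. Their periods have length about $t^{1/17}$ after $t$ single games, so their bound controls the policy regret if repairs cost $o(t^{1/17})$. The batching theorem of Arora et al. (2012) handles any sublinear bound on the environment's memory which is *fixed in advance*. For constant memory their bound $T^{2/3}$ is optimal up to logarithms (Dekel et al., 2014). No common recovery rate is needed by Ryabko and Hutter (2008) or Leike et al. (2016), but there the environment must belong to a given countable class.

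In this paper we assume neither a rate nor a countable class of environments. We only ask that repairs at time $t$ cost $o(t)$. Then no master has sublinear policy regret at all times, or even on a set of natural density one. Our main result is that logarithmic density one is attainable. More generally, we characterize the time weights for which a master exists (Corollary 13).

Secondly, we show that the other features of this result are forced. The exceptional set cannot be made thinner, polynomial rates must be given up, and the assumption is needed for all experts, not only for the one we compare with. To our knowledge, the master, the characterization and these lower bounds are new.

Several ingredients are borrowed. Rare long exploration phases, exceptional sets of density zero, and environments which unlock a reward after a long wait all occur in Lattimore and Hutter (2011). The fact that adjacent windows of a random scale have similar averages is due to Drucker (2013). It was used for bandits by Feige et al. (2014), and our form of it follows Qiao and Valiant (2019). Our choice of the period length resembles the method of Lepski (1990).

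Section 2 describes the setup and the algorithm, and Section 3 contains its analysis. Section 4 gives lower bounds. Arbitrary environments and the universal expert class are treated in Section 5. Section 6 concludes.

## 2. The Algorithm

There are $n\in\{2,3,\dots\}\cup\{\infty\}$ experts, and time $t$ counts single games. In step $t$ the master selects an expert $I_t$ and observes a loss $\ell_t\in[0,1]$. The environment draws this loss, and possibly hidden data, from a distribution depending on $I_t$ and on the history $h_{t-1}$ of earlier selections, losses and data. It does not see the master's coins. We write $x_{s:t}=x_s+\dots+x_t$ and $x^+=\max\{x,0\}$, and $\bar x_W$ is the mean of $x_t$ over $t\in W$.

Let $\mathbf E^i[\,\cdot\,|h_t]$ denote expectation when expert $i$ is followed after $h_t$. Let $\mu_t^i$ be the expected loss in step $t$ when $i$ is followed from the start. The *regret* and the *recovery cost* are
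$$R_T^i=\ell_{1:T}-\mu^i_{1:T},\qquad d^i(t)=\sup_{h_t}\max_{t<s\le 2t}\mathbf E^i\Big[\big|\ell_{t+1:s}-\mu^i_{t+1:s}\big|\ \Big|\,h_t\Big].$$
Expert $i$ is *recoverable* if $d^i(t)=o(t)$. The environment is recoverable if all experts are. No uniformity in $i$ is required, and the averages of $\mu^i_t$ need not converge.

For example, a deterministic environment has *memory* $m(t)$ if $\ell_t$ is a function of $t$ and $I_{t-m(t)},\dots,I_t$. Then $d^i(t)\le\max_{s\le 2t}m(s)$, so sublinear memory implies recoverability. An expert is also recoverable if its average loss over $s$ steps tends in $L^1$ to a constant, uniformly in the starting history. This is flexibility without a rate.

To say what "most times" means, fix weights $u_t\ge0$ with $U(T)=u_{1:T}\to\infty$, and put
$$A_T[x]=\frac1{U(T)}\sum_{t\le T}u_t\,\frac{x_t}{t}.$$
With respect to expert $i$, a master is

- *optimal on average* if $\limsup_T\mathbf E A_T[R^i]\le0$,
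- *optimal at most times* if $\mathbf E A_T[(R^i)^+]\to0$.

The second property is stronger. It says that for each $\varepsilon>0$, the times with $R^i_t>\varepsilon t$ have vanishing expected relative weight. The *logarithmic weights* are $u_t=1/t$. They satisfy the condition of *slow variation*,
$$U(2T)/U(T)\to1, \tag{1}$$
which we assume in this section and the next.

Time is divided into *octaves* $O_k=\{2^k+1,\dots,2^{k+1}\}$, $k\ge 0$. In a single octave with $k\ge2j+7$ we can run the master $M_j$ of Figure 1. It calls the bandit algorithm Exp3.P of Auer et al. (2002). We refer to $j$ as the *level*.

> Cut $O_k$ into $2^j$ equal windows, and each window into $2^{j+7}$ equal periods.
>
> In each window, start a new copy of Exp3.P on the experts $i\le\min\{j,n\}$.
>
> Follow each selected expert for one period, and report the mean loss of this period to Exp3.P.

*Figure 1. The master $M_j$. For $j=1$ it follows expert 1.*

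A fixed level eventually allows enough time for recovery, but it leaves a small constant regret per step. So the level must tend to infinity, and we do not know how slowly. We therefore test now and then whether the current level works.

Such a test should compare our loss with the loss of expert $i$ *on the same interval*, which cannot be observed. Comparing long-run averages does not help, since good octaves may hide bad ones. Alternating between the two does not help either, since the environment may notice the test and treat $M_j$ better while it lasts. The audit of Figure 2 switches only once, and compares two adjacent intervals of random scale.

> Draw $a$ uniformly from $\{0,\dots,r-1\}$.
>
> Cut $O_k$ into $2^a$ equal intervals and draw one of them, $V$, uniformly. Let $W$ and $W'$ be its first and second half.
>
> Run $M_j$ until the end of $W$. Follow expert $i$ for the rest of the octave.
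>
> Return $Z=(\bar\ell_W-\bar\ell_{W'})^+$.

*Figure 2. The audit $(i,r)$ of $M_j$.*

It remains to schedule the audits. Put
$$c_s=\sum_{t\ge s}u_t/t,\qquad B_k=2^kc_{2^k+1}.$$
These numbers are positive, and finite by Lemma 1 below. We call $B_k$ the weight of octave $k$. Starting with $k=9$, group the octaves into consecutive *epochs* $\mathcal E_1,\mathcal E_2,\dots$ An epoch ends as soon as its total weight $S_e$ reaches the total weight of all earlier octaves. Let $b_e=\max_{k\in\mathcal E_e}B_k$, and let $J_e\ge1$ be the largest integer with
$$J_e^{10}\le S_e/b_e\quad\text{and}\quad 2J_e+7\le\min\mathcal E_e. \tag{2}$$
The algorithm "Follow or Audit" (FoA) follows expert 1 before the first epoch and then proceeds as in Figure 3.

> For each epoch $e$, write $J=J_e$, $S=S_e$, and $Q=\{(i,r): 1\le i\le r\le J,\ i\le n\}$.
>
> Set $j=J$, and $C^{i,r}=0$ for all $(i,r)\in Q$.
>
> For each octave $k\in\mathcal E_e$:
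>
> 1. Draw at most one pair from $Q$, each with probability $J^{-3}$.
> 2. If $(i,r)$ was drawn, perform this audit of $M_j$ and set $\hat z_k^{i,r}=J^3Z$. If no pair was drawn, run $M_j$. All other $\hat z_k^{i,r}$ are zero.
> 3. Add $B_k(\hat z_k^{i,r}-4r^{-1/2})$ to each counter $C^{i,r}$.
> 4. If $j>1$ and $C^{i,r}>2S/J^2$ for some pair with $r\le j$, decrease $j$ by one and reset all counters to zero.

*Figure 3. The algorithm FoA.*

## 3. Analysis for Recoverable Environments

The regret accumulated within one octave is measured by
$$G_k^i=2^{-k}\max_{2^k\le t\le2^{k+1}}\big(R^i_t-R^i_{2^k}\big)\in[0,1].$$
Let $\mathbf E_k$ be the conditional expectation given everything before octave $k$, which includes the current level $j$. Under this conditioning, let $g_k^i$ be the expectation of $G_k^i$ if $M_j$ runs undisturbed, and let $z_k^{i,r}$ be the expectation of $Z$ in the audit $(i,r)$. Thus $\mathbf E_k\hat z_k^{i,r}=z_k^{i,r}$. The proof follows the chain
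$$R^+\ \lesssim\ G\ \lesssim\ g\ \lesssim\ z\ \lesssim\ \hat z\ \lesssim\ r^{-1/2},$$
where each link compares weighted averages up to small errors.

Put $\delta_k^i=2^{-k}\max_{2^k\le t<2^{k+1}}d^i(t)$. If expert $i$ is followed throughout an interval $W\subseteq O_k$, then, conditionally on any history before $W$,
$$\mathbf E\,|\bar\ell_W-\bar\mu^i_W|\le 2^k\delta_k^i/|W|. \tag{3}$$

We begin with the consequences of slow variation.

**Lemma 1.** *We have $Tc_{T+1}=o(U(T))$ and $J_e\to\infty$. If time $T$ lies in epoch $e$, then $S_{1:e}\le(4+o(1))U(T)$. For logarithmic weights, $\sum_e1/J_e<\infty$.*

**Proof.** Let $0<\varepsilon<1$. For large $T$ and all $l\ge0$, condition (1) gives $U(2^{l+1}T)-U(2^lT)\le\varepsilon(1+\varepsilon)^lU(T)$. Hence
$$Tc_{T+1}\le\sum_{l\ge0}2^{-l}\varepsilon(1+\varepsilon)^lU(T)=\frac{2\varepsilon}{1-\varepsilon}U(T).$$
This is the first claim, and it shows $B_K=o(U(2^K))$.

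In $B_{0:K}$, the term $u_t/t$ has coefficient $\sum_{k\le K,\,2^k<t}2^k$. This lies in $[t/2,2t]$ for $2\le t\le2^{K+1}$, and never exceeds $2^{K+1}$. Therefore
$$\tfrac12\big(U(2^{K+1})-u_1\big)\le B_{0:K}\le2U(2^{K+1})+B_{K+1}=(2+o(1))U(2^K).$$
So $B_{0:K}\to\infty$ and $B_K/B_{0:K}\to0$. Consequently all epochs are finite, $b_e=o(S_e)$, and $J_e\to\infty$. Each epoch multiplies the accumulated weight by $2+o(1)$. For $T\in O_K$ with $K\in\mathcal E_e$, it follows that $S_{1:e}\le(2+o(1))B_{0:K}\le(4+o(1))U(T)$.

For logarithmic weights, $B_k\in[\frac12,1]$. Then $S_e/b_e$ and $\min\mathcal E_e$ grow at least geometrically, and so does $J_e$. ∎

Write $\Gamma_e^i=S_e^{-1}\sum_{k\in\mathcal E_e}B_kG_k^i\in[0,1]$.

**Lemma 2.** $[R^+\lesssim G]$ *We have $\limsup_TA_T[(R^i)^+]\le4\limsup_e\Gamma^i_e$. The same holds with $\mathbf EA_T$ and $\mathbf E\Gamma^i_e$.*

**Proof.** Clearly $(R_t^i)^+\le1+\sum_{k:2^k<t}2^kG_k^i$. Multiply by $u_t/t$ and sum over $t\le T$. For $T$ in epoch $e$ this gives
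$$U(T)\,A_T[(R^i)^+]\le c_1+B_{0:8}+\sum_{e'\le e}S_{e'}\Gamma^i_{e'}.$$
Now apply Lemma 1. ∎

The next lemma is the known fact on adjacent windows (Drucker, 2013; Qiao and Valiant, 2019). We include its short proof.

**Lemma 3.** *Let the numbers $x_t$, $t\in O_k$, lie in an interval of length $\Delta$. If $W,W'$ are drawn as in Figure 2, then $\mathbf E|\bar x_W-\bar x_{W'}|\le\Delta r^{-1/2}$.*

**Proof.** Draw a uniform time from $O_k$. Let $X_a$ be the mean of $x$ over that one of the $2^a$ intervals which contains it. Then $X_0,\dots,X_r$ is a martingale, so
$$\sum_{a<r}\mathbf E(X_{a+1}-X_a)^2=\operatorname{Var}X_r\le\Delta^2/4.$$
On an interval with halves $W,W'$ we have $|X_{a+1}-X_a|=\frac12|\bar x_W-\bar x_{W'}|$. Hence $\mathbf E(\bar x_W-\bar x_{W'})^2\le\Delta^2/r$. ∎

The audit reveals regret at every level, even if the periods of this level are far too short for recovery.

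**Lemma 4.** $[g\lesssim z]$ *Let $(i,r)\in Q$ and $\delta_k^i\le2^{-3r-7}$. Then $g_k^i\le z_k^{i,r}+5r^{-1/2}$, whatever the current level.*

**Proof.** Let $x_t=\ell_t-\mu_t^i\in[-1,1]$ refer to an undisturbed run of $M_j$. Draw $V,W,W'$ independently of this run, and put $y=\mathbf E_k(\bar x_W)^+$.

In the audited run,
$$\big|Z-(\bar\ell_W-\bar\mu^i_W)^+\big|\le|\bar\mu^i_W-\bar\mu^i_{W'}|+|\bar\mu^i_{W'}-\bar\ell_{W'}|.$$
By Lemma 3, the first term on the right has expectation at most $r^{-1/2}$. Since $|W'|\ge2^{k-r}$, inequality (3) bounds the expectation of the second by $2^r\delta_k^i\le r^{-1/2}$. Given $W$, the audited and the undisturbed run have the same law until the end of $W$. Thus
$$|z_k^{i,r}-y|\le2r^{-1/2}. \tag{4}$$

For each $a$, an initial segment of $O_k$ consists of some of the $2^a$ intervals and a piece of at most one more. So in the undisturbed run,
$$G_k^i\le2^{-a}\sum_V(\bar x_V)^++2^{-a}.$$
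Averaging over $a$ gives $g_k^i\le\mathbf E_k(\bar x_V)^++2/r$. Moreover $|\bar x_V-\bar x_W|=\frac12|\bar x_W-\bar x_{W'}|$. This has expectation at most $r^{-1/2}$, by Lemma 3 applied to each realization of $x$. Hence $g_k^i\le y+3r^{-1/2}$, and (4) completes the proof. ∎

Conversely, a level with sufficiently long periods passes its audits.

**Lemma 5.** $[z\lesssim r^{-1/2}]$ *Let $j$ be the current level, $(i,r)\in Q$, $r\le j$, and $\delta_k^i\le2^{-3j-7}$. Then $z_k^{i,r}\le4r^{-1/2}$.*

**Proof.** We use the following bound (Bubeck and Cesa-Bianchi, 2012, Section 3.2). For $K\ge2$ experts, $P$ rounds and losses in $[0,1]$, Exp3.P can be tuned so that, against any adaptive adversary and for all $\varepsilon\in(0,1)$, its regret exceeds
$$5.15\sqrt{PK\ln K}+\sqrt{PK/\ln K}\,\ln(1/\varepsilon)$$
with probability at most $\varepsilon$. By integration, the positive part of its regret has expectation at most $7\sqrt{PK\ln K}$. For $K\le j$ and $P=2^{j+7}$ this is at most $Pj^{-1/2}$. For $K=1$ there is no regret.

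Consider one window $D$. At the start of each period $p$, sample for every participating expert the course this period would take under its control, and let $\lambda_p^i$ be the resulting mean loss. Then realize the sample of the selected expert. This does not change the law of the run, and it makes the $\lambda_p^i$ the losses of an adaptive adversary. Periods have length $2^{k-2j-7}$. So the bound for Exp3.P and (3) give
$$\begin{aligned}\mathbf E_k(\bar\ell_D-\bar\mu_D^i)^+&\le\mathbf E_k\Big(\bar\ell_D-\frac1P\sum_p\lambda_p^i\Big)^++\frac1P\sum_p\mathbf E_k|\lambda_p^i-\bar\mu_p^i|\\&\le j^{-1/2}+2^{2j+7}\delta_k^i\le2r^{-1/2}.\end{aligned}$$
Since $r\le j$, each possible $W$ is a union of windows. By convexity, the quantity $y$ of the previous proof is at most $2r^{-1/2}$. The claim follows from (4). ∎

**Lemma 6.** $[G\lesssim g,\ z\lesssim\hat z\lesssim r^{-1/2}]$ *Let $2\le r\le J_e$. Assume $\delta_k^i\le2^{-3r-7}$ for all experts $i\le r$ and all $k\in\mathcal E_e$. Then for each such $i$, with probability at least $1-2/J_e$,*
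$$\Gamma^i_e\le9r^{-1/2}+7/J_e.$$

**Proof.** We drop the index $e$. By (2), $\sum_{k\in\mathcal E}B_k^2\le bS\le S^2/J^{10}$.

For each pair in $Q$, the partial sums of $B_k(\hat z_k-z_k)$ form a martingale. As $\mathbf E_k\hat z_k^2\le J^3$, its variance is at most $S^2/J^7$. By the maximal inequality, it leaves $[-S/J^2,S/J^2]$ with probability at most $J^{-3}$. There are at most $J^2$ pairs. So with probability at least $1-1/J$,
$$\Big|\sum_kB_k(\hat z_k-z_k)\Big|\le2S/J^2 \tag{5}$$
holds for every pair and every set of consecutive octaves in the epoch. Assume this event.

The level never falls below $r$. Indeed, at level $r$, Lemma 5 applies to all pairs inspected in step 4. By (5), none of their counters exceeds $2S/J^2$.

Consequently the pair $(i,r)$ is inspected after every octave. Consider a maximal stretch of octaves with the same level. Before its last octave we have $C^{i,r}\le2S/J^2$. Using (5) up to this point, and $z_k^{i,r}\le1$ for the last octave, we obtain
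$$\sum_{k\text{ in the stretch}}B_k\big(z_k^{i,r}-4r^{-1/2}\big)\le4S/J^2+b\le5S/J^2.$$
There are at most $J$ stretches. An audit has probability at most $1/J$, so $\mathbf E_kG_k^i\le g_k^i+1/J$. Together with Lemma 4 this yields
$$\sum_{k\in\mathcal E}B_k\,\mathbf E_kG_k^i\le\big(9r^{-1/2}+6/J\big)S.$$

Finally, the martingale sum $\sum_kB_k(G_k^i-\mathbf E_kG_k^i)$ has unconditional variance at most $S^2/J^{10}$. It exceeds $S/J$ with probability at most $1/J$. A union bound gives the assertion. ∎

The lemmas combine to our main upper bound.

**Theorem 7.** [FoA with unknown recovery rate] *Assume (1). Let $r\ge2$, and suppose that $\limsup_td^i(t)/t<2^{-3r-8}$ for all experts $i\le r$. Then for each of them, FoA satisfies*
$$\limsup_T\mathbf EA_T[(R^i)^+]\le36/\sqrt r.$$
*For logarithmic weights this also holds almost surely, without the expectation. In particular, in every recoverable environment, FoA is optimal at most times with respect to every expert.*

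**Proof.** Lemma 6 applies to all sufficiently late epochs, so $\mathbf E\Gamma_e^i\le9r^{-1/2}+9/J_e$. For logarithmic weights, Lemma 1 and the Borel–Cantelli lemma give $\limsup_e\Gamma_e^i\le9r^{-1/2}$ almost surely. Apply Lemma 2. In a recoverable environment, $r$ may be taken arbitrarily large. ∎

**Corollary 8.** *Run FoA with logarithmic weights in any recoverable environment. Almost surely there is a set $H$ of times with*
$$\frac1{\ln T}\sum_{t\in H,\,t\le T}\frac1t\to1\qquad\text{and}\qquad\limsup_{T\to\infty,\ T\in H}\frac{R_T^i}{T}\le0\quad\text{for all }i.$$

**Proof.** By Theorem 7, the logarithmic averages of $f_t=\sum_i2^{-i}(R_t^i)^+/t$ tend to zero almost surely. Choose $T_1<T_2<\dots$ such that, for all $T\ge T_l$, the set $\{t\le T:f_t>1/l\}$ has weight at most $U(T)/l$. For each $l$, delete the times with $f_t>1/l$ from $(T_l,T_{l+1}]$. The remaining times form $H$. ∎

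## 4. Lower Bounds for Arbitrary Masters

We no longer assume (1). In the constructions below, any experts beyond the second are copies of the first. Let $N_t$ count the selections of expert 2 up to time $t$. Let $\nu_\kappa$ be the environment in which expert 1 always has loss $1-\kappa$ and expert 2 always has loss 1. There $R_t^1=\kappa N_t$.

The first lemma uses the familiar device of a lock which opens only after a long wait.

**Lemma 9.** *Let $0<\alpha\le1$ and $\kappa=\alpha/16$. Let $s_q\to\infty$ and $T_q\ge2s_q$ be integers such that the times in $[2s_q,2T_q]$ have weight at least $\alpha U(2T_q)$. Suppose a master satisfies $\mathbf EN_{T_q}/s_q\to0$ in $\nu_\kappa$. Then in some deterministic environment of sublinear memory, $\limsup_T\mathbf EA_T[R^2]\ge\kappa$.*

**Proof.** Pass to a subsequence with $\mathbf EN_{T_q}\le\kappa2^{-q}s_q/q$ for $q\ge1$, and put $m_q=\lceil s_q/q\rceil$. Modify $\nu_\kappa$ as follows. At a time $t\in(s_q,T_q]$, expert 2 has loss 0 if it was selected in each of the preceding $m_q$ steps. The memory is sublinear, because $m_q\le t/q+1$ and the smallest relevant $q$ tends to infinity with $t$.

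Let $F$ be the event that $N_{T_q}<m_q$ for all $q$ in $\nu_\kappa$. Markov's inequality gives $\mathbf P(F)\ge1-\kappa$. Run the master with the same coins in both environments. On $F$ no lock opens, the two runs agree, and $\ell_{1:t}\ge(1-\kappa)t$ for all $t$.

If expert 2 is followed from the start, all locks open. By a time $t\in[2s_q,2T_q]$, it has then had loss 0 in at least $\min\{t,T_q\}-s_q\ge t/4$ steps. So on $F$ we have $R_t^2/t\ge\frac14-\kappa$ at these times, and $R^2_t/t\ge-\kappa$ at all others. Since $R_t^2/t\ge-1$ always,
$$\mathbf EA_{2T_q}[R^2]\ge\alpha/4-3\kappa=\kappa.\qquad∎$$

**Theorem 10.** [Slow variation and slow convergence are necessary] *Suppose a master is optimal on average with respect to experts 1 and 2 in all deterministic environments of sublinear memory.*

*(i) The weights satisfy (1).*

*(ii) If the weights are logarithmic and $0<\beta<1$, then in the constant environment $\nu_{\beta/48}$ we have $\mathbf ER_T^1>T^{1-\beta}$ for all large $T$.*

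**Proof.** (i) Otherwise there are $\alpha\in(0,1)$ and infinitely many $T$ with $U(2T)-U(T)\ge\alpha U(2T)$. Put $\kappa=\alpha/16$. For these $T$ we have, in $\nu_\kappa$,
$$\mathbf EA_{2T}[R^1]\ge\alpha\kappa\,\mathbf EN_T/(2T).$$
So $\mathbf EN_T/T\to0$ along them. Lemma 9 with $s=\lfloor T/2\rfloor$ gives a contradiction.

(ii) Otherwise $\mathbf EN_T=O(T^{1-\beta})$ along a sequence of times. Put $s=\lceil T^{1-\beta/2}\rceil$. The relative weight of $[2s,2T]$ tends to $\beta/2$. Lemma 9 with $\alpha=\beta/3$ gives a contradiction. ∎

Part (i) with $u_t\equiv1$ shows that no master achieves $\limsup_T\mathbf ER_T^i/T\le0$ for all sublinear memories. Part (ii) applies in particular to the rate $t^{-1/10}$ of Poland and Hutter (2005): no master which keeps this rate can satisfy Corollary 8.

Next we show that Corollary 8 gives the right size of the exceptional set. This holds even if we count only the times at which the *expected* regret is a fixed fraction of $t$.

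**Theorem 11.** [The exceptional set cannot be thinner] *Let the weights be logarithmic, let the master be as in Theorem 10, and let $f(T)=o(\ln T)$. Then there is a deterministic environment of sublinear memory in which $X=\{t:\mathbf ER_t^2\ge t/8\}$ satisfies*
$$\sum_{t\in X,\,t\le T}1/t\ge f(T)\quad\text{for infinitely many }T.$$

**Proof.** We build the environment in stages $q=1,2,\dots$ Suppose it has been fixed before some octave $K_0\ge q$, padding with zero losses if necessary. Cut each further octave into $2^q$ equal blocks. Give each block two bits $x$ and $y$, all fair and independent. The loss in a block is
$$\ell_t=\tfrac78\,\xi+\tfrac18\,\mathbf 1\{I_t=2\}.$$
Here $\xi=x$ if expert 2 was followed throughout the preceding block. Otherwise, and in the first block, $\xi=y$. The memory is at most $2^{1-q}t$.

Compare this with the environment in which $\xi=y$ always. In both, the bit $\xi$ of each block is fair and independent of the past. Hence, averaged over the bits, the master's selections have the same law.

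The second environment eventually has memory zero, and there $R_t^1\ge N_t/8-O(1)$. The assumption and bounded convergence give $\mathbf E\sum_{t\le T}N_t/t^2=o(\ln T)$. Let $F_k$ be the event that expert 2 is followed throughout some block of $O_k$. On $F_k$ we have $\sum_{t\in O_{k+1}}N_t/t^2\ge2^{-q-3}$. So in both environments,
$$\sum_{k\le K}\mathbf P(F_k)=o(K). \tag{6}$$

Return to the first environment. Call $k\ge K_0+3$ *unlucky* if $x=0$ and $y=1$ in all blocks of the octaves $k-2,k-1,k$. This has probability $\pi=4^{-3\cdot2^q}>0$. If $k$ is unlucky and none of $F_{k-3},\dots,F_k$ occurs, then for $t\in O_k$,
$$R_t^2\ge\tfrac34(t-2^{k-2})-2^{k-2}\ge\tfrac5{16}t.$$
Let $p_k$ be the probability of $F_{k-3}\cup\dots\cup F_k$ given the bits. If $k$ is unlucky and $p_k\le\frac18$, then the expected regret given the bits is at least $(\frac78\cdot\frac5{16}-\frac18)t\ge t/8$ throughout $O_k$. That is, $O_k\subseteq X$.

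By (6) and Markov's inequality, the expected number of $k\le K$ with $p_k>\frac18$ is $o(K)$. So the expected number of $k\le K$ with $O_k\subseteq X$ is at least $(\pi-o(1))K$. Each octave has logarithmic weight at least $\frac12$. For large $K$, some choice of the bits therefore yields the asserted inequality at $T=2^{K+1}$.

Fix the environment up to this $T$ and go to the next stage. Later stages do not affect the inequality, and the resulting memory is $o(t)$. ∎

## 5. Arbitrary Environments and a Universal Master Algorithm

In a large expert class, some experts will usually fail to recover. A strategy which never forgives a defection is an example. We would like to compete with the recoverable experts regardless of the others. On average this is easy: we hand over whole octaves, and regard them as rounds of a bandit problem with loss bounds $B_k$. This is the reduction of Poland and Hutter (2005), with doubling periods and reweighted losses.

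**Theorem 12.** *Assume (1). There is a master which, in every environment, is optimal on average with respect to every recoverable expert.*

**Proof.** In each epoch, start Exp3 on the experts $i\le\min\{J,n\}$ with learning rate $\eta=J^4/S$. It selects one expert per octave and receives the loss $\sum_{t\in O_k}c_t\ell_t\in[0,B_k]$. Define the losses of the other experts as in the proof of Lemma 5.

The standard analysis of Exp3 with nonnegative losses (Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1) bounds the expected regret to a fixed expert, on any initial part of the epoch, by
$$\frac{\ln J}\eta+\frac{\eta J}2\sum_{k\in\mathcal E}B_k^2\le\frac SJ.$$

Let $i$ be recoverable. Since $c_t$ is nonincreasing, summation by parts shows that the expected loss of $i$ in round $k$ is at most $\sum_{t\in O_k}c_t\mu_t^i+B_k\delta_k^i$. For $T\in O_K$ with $K\in\mathcal E_e$, we conclude that
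$$\mathbf E\sum_{t\le T}c_t(\ell_t-\mu_t^i)\le O(1)+\sum_{e'\le e}\frac{S_{e'}}{J_{e'}}+\sum_{k<K}B_k\delta_k^i+B_K.$$
By Lemma 1, the right side is $o(U(T))$. Finally,
$$U(T)A_T[R^i]=\sum_{t\le T}c_t(\ell_t-\mu_t^i)-c_{T+1}R_T^i,$$
and $|c_{T+1}R_T^i|\le Tc_{T+1}=o(U(T))$. ∎

**Corollary 13.** *For every $n\ge2$ and all weights, the following are equivalent.*

*(i) $U(2T)/U(T)\to1$.*

*(ii) Some master is optimal at most times with respect to all experts in all recoverable environments.*

*(iii) Some master is optimal on average with respect to all recoverable experts in all environments.*

*(iv) Some master is optimal on average with respect to all experts in all deterministic environments of sublinear memory.*

**Proof.** By Theorems 7 and 12, (i) implies (ii) and (iii). Each of these implies (iv), which implies (i) by Theorem 10. ∎

So the weights $1/t$ are admissible, while $t^{-\beta}$ is inadmissible for every $\beta<1$.

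One may hope to obtain the conclusion of (ii) under the hypothesis of (iii). This is impossible already for two experts.

**Theorem 14.** [One non-recoverable expert suffices] *For logarithmic weights, no master is optimal at most times with respect to all recoverable experts in all deterministic environments.*

**Proof.** Suppose there is such a master. We use environments in which expert 1 always has loss $\frac12$, and is therefore recoverable. Each octave is *open* or *closed*. Expert 2 has loss 1, except that its loss is 0 at a time in an open octave $O_k$ if the last $m_k$ selections, including the current one, all equal 2.

Again we work in stages $q=1,2,\dots$, each starting after finitely many fixed octaves. Put $m_k=2^{k-q}$ and $L=q+5$. Group the remaining octaves into cycles of $2L$. The first half of each cycle is closed. The second half of cycle $s$ is open if $\xi_s=1$ and closed otherwise, where the $\xi_s$ are independent fair bits.

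Let $F_s$ be the event that, at some time in an octave $k$ of the second half of cycle $s$, the last $m_k$ selections equal 2. Before the first such time, no loss depends on $\xi_s$. Hence $F_s$ and $\xi_s$ are independent.

Suppose that $F_s$ first occurs in octave $k$, and that $\xi_s=0$. Let $k_0\le k-L$ be the first octave of the cycle. All octaves from $k_0$ to $k+1$ are closed, and they contain the $m_k$ selections of expert 2. Thus, for $t\in O_{k+1}$,
$$R_t^1\ge\tfrac12m_k-\tfrac122^{k_0}\ge2^{k-q-2}.$$
So octave $k+1$ contributes at least $2^{-q-5}$ to $\sum_t(R_t^1)^+/t^2$. Different cycles yield different octaves. By optimality with respect to expert 1 and bounded convergence,
$$\sum_{s\le M}\mathbf P(F_s)=o(M). \tag{7}$$

Suppose instead that $F_s$ fails and $\xi_s=1$. Let $T'$ be the last time of the first half. During the second half, the master loses at least $\frac12$ per step, while $\mu_t^2=0$. In its last $L-3$ octaves we have $t>8T'$, so
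$$R_t^2\ge\tfrac12(t-T')-T'\ge t/4.$$
The cycle then contributes at least $(L-3)/8\ge L/16$ to $\sum_t(R_t^2)^+/t^2$.

By (7), the expected number of such cycles among the first $M$ is $(\frac12-o(1))M$. At the end $T$ of cycle $M$ we have $U(T)=(2\ln2+o(1))LM$. Hence
$$\mathbf EA_T[(R^2)^+]\ge\frac1{64\ln2}-o(1).$$
For large $M$, some choice of the bits makes the left side at least $1/50$. Fix the environment up to this $T$ and go to the next stage.

In stage $q$ the memory is at most $2^{-q}t$. So expert 2 is recoverable in the final environment, although $\limsup_T\mathbf EA_T[(R^2)^+]\ge1/50$. ∎

A single stage of this proof also shows that recovery cost $o(t)$ cannot be relaxed to $\delta t$. For any $\delta>0$, even a known one, no master is logarithmically optimal at most times with respect to both experts in all environments of memory $\delta t$.

Finally, take the universal class of Poland and Hutter (2005), whose experts are the programs of a universal Turing machine.

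**Corollary 15.** *There is a master for the universal class such that, in every online problem with losses in $[0,1]$ and for every computable strategy $i$ which is recoverable in it,*
$$\limsup_T\frac1{\ln T}\sum_{t\le T}\frac{\mathbf ER_t^i}{t^2}\le0,\qquad\text{and hence}\qquad\liminf_T\frac{\mathbf ER_T^i}T\le0.$$
*No master achieves the first assertion with $(R_t^i)^+$ in place of $R_t^i$, or the second with $\limsup$ in place of $\liminf$.*

**Proof.** The positive part is Theorem 12. For the rest, read the environments of Theorems 10 and 14 as games with two moves. The two constant strategies are computable, and every master for the universal class induces a master for these two. ∎

## 6. Discussion

Poland and Hutter (2005) ask how agents built from experts differ from agents built from a class of environments. Our results exhibit one such difference. For a countable class of value-stable environments, optimality holds along all times (Ryabko and Hutter, 2008). For a countable class of experts and all recoverable environments, it holds in logarithmic density and fails in natural density.

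These results describe what is possible in principle. FoA converges very slowly, and by Theorem 10 every master with its guarantee must converge more slowly than any power of $t$. When a bound on the recovery cost is known, a fixed schedule of periods is the better choice.

Two questions remain open. For finitely many experts with recovery cost at most $\delta t$, Theorem 7 bounds the average positive regret per step by $O(1/\sqrt{\ln(1/\delta)})$ as $\delta\to0$. We do not know whether this dependence is optimal when $\delta$ is unknown. We also do not know whether one master can have both properties (ii) and (iii) of Corollary 13.
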